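\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ee}{\mathrm{e}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Sharp Homogenization of Polymatroid Confidence Regions\\ at Small Levels, with Applications to Missing Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the AM-GM inequality, replacing independent variables with IID draws from their average law can only increase the moment generating function of their sum. We prove a counterpart for \emph{probabilities}. If the histogram of $n$ such IID draws leaves a polymatroid (M-convex) region with probability $\alpha$, and $\alpha$ is below an absolute constant, then the original histogram leaves it with probability at most $n(1-(1-\alpha)^{1/n})$. This bound is attained. Among downward closed constraints, only polymatroids obey it after every admissible initial batch of observations. For every average law, the bound applies to upper envelopes for the unseen probabilities. For a uniform average law, IID sampling makes the missing mass stochastically largest, which extends the van der Waerden permanent inequality.
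\end{abstract}

\section{Introduction}

\subsection{Missing Mass Problem for Heterogeneous Samples}

Let $Y_1,\ldots,Y_n$ be independent with arbitrary laws $P_1,\ldots,P_n$ on $\{1,\ldots,m\}$, and let $p=\frac1n\sum_jP_j$. One may think of specimens collected at different sites, or of words taken from different documents. Write $N_i$ for the number of draws equal to $i$. The \emph{missing mass} is
\[
M=\sum_i p_i\,\mathbb{I}(N_i=0).
\]
We denote by $N'$ and $M'$ the histogram and the missing mass of $n$ IID draws from $p$.

The concentration of $M'$ has been studied extensively~\cite{mo,bk,bbo}. Skorski~\cite{sk} handled its unequal summands by \emph{homogenization}: by AM-GM, the moment generating function (MGF) of an independent sum is at most that of the IID sum with the averaged law. Applied to the draws themselves, this step reads
\begin{equation}\label{eq:amgm}
\E\prod_i x_i^{N_i}=\prod_j\langle P_j,x\rangle\le\langle p,x\rangle^n=\E\prod_i x_i^{N_i'},\qquad x\ge0 .
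\end{equation}
Since $\ee^{tM}=\sum_A\mathbb{I}(A\text{ is unseen})\prod_{i\in A}(\ee^{tp_i}-1)$, it gives $\E\ee^{tM}\le\E\ee^{tM'}$ for $t\ge0$.

Such a comparison transfers Chernoff bounds. The goal in~\cite{sk}, however, is good confidence intervals, and these may come from exact formulas or simulation. We therefore ask: \emph{which confidence statements calibrated on IID data remain valid on heterogeneous data, and at what level?}

For two symbols the answer is Hoeffding's theorem~\cite{ho}: an interval with integer endpoints that contains the mean is least likely under the binomial law. For simultaneous constraints there are results on particular tests. Bretagnolle's version of the Dvoretzky--Kiefer--Wolfowitz inequality loses a factor $\ee$ in the level; see \cite[Chapter 25]{sw} and the recent refinement in~\cite{pe}. Barber and Samworth~\cite{bs} showed that the Simes test at level $\alpha$, run on independent $p$-values that are valid only on average, has error at most $\alpha+2\alpha^2$, and that it can have error $\alpha+\alpha^2/4$. In a different direction, Kontorovich~\cite{ko} homogenizes total variation distance up to a constant factor.

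\subsection{Our Contribution}

\subsubsection{Failure of Unrestricted Tail Comparison}

An IID draw from $p$ can be generated by first picking a source $j$ uniformly at random. With probability $n!/n^n$ every source is picked once, so $\Pr[N\in E]\le\frac{n^n}{n!}\Pr[N'\in E]$ for every set $E$. Despite the MGF comparison, this exponential factor cannot be improved for the missing mass.

\begin{proposition}[Unequal weights]\label{prop:fail}
For every $n\ge2$ and $\epsilon>0$ there are $m$, laws $P_j$ and a threshold $x$ such that
\[
0<\Pr[M\ge x]<\epsilon,\qquad \Pr[M\ge x]\ge(1-\epsilon)\frac{n^n}{n!}\Pr[M'\ge x].
\]
\end{proposition}

\subsubsection{Technical Result: AM-GM Inequality for Confidence Levels}

A set $B$ of histograms with total $n$ is a \emph{polymatroid region}, or an M-convex set~\cite{mu}, if it has the following exchange property. Whenever $k,l\in B$ and $k_i>l_i$, there is $j$ with $k_j<l_j$ and $k-e_i+e_j\in B$. Here $e_i$ denotes a standard basis vector. Such a region may be cut out by exponentially many overlapping constraints.

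\begin{theorem}[Homogenization of confidence levels]\label{thm:main}
There is an absolute constant $\alpha_0>0$ such that the following holds for all $n,m$, all laws $P_1,\ldots,P_n$ and every polymatroid region $B$. Put $\alpha=\Pr[N'\notin B]$ and $\delta=\Pr[N\notin B]$.
\begin{enumerate}
\item[(a)] If $\alpha\le\alpha_0$, then $1-\alpha\le(1-\delta/n)^n$. Equivalently,
\[
\delta\le n\bigl(1-(1-\alpha)^{1/n}\bigr),
\]
and in particular $\delta\le-\log(1-\alpha)$.
\item[(b)] If $\alpha\le1/20$, then $\delta\le\alpha+4\alpha^{3/2}$.
\item[(c)] If $\alpha<1$ and $\E[N'\mid N'\in B]=np$, then $\delta\le\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}[Sharpness and range]
Part (a) is attained for every $n$ and $\alpha\le\alpha_0$. Take $B=\{k:k_1=0\}$, $P_1(1)=\delta$ and $P_j(1)=0$ for $j>1$.

Some restriction on $\alpha$ is needed. Let half of the draws surely equal $1$, let the others surely equal $2$, and take $B=\{k:k_1<n/2\}$. Then $\delta=1$, while $\alpha\to1/2$. We do not compute $\alpha_0$, and the proof gives a very small value. Part (b) covers the customary levels: an IID error of $1\%$ becomes at most $1.4\%$.
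\end{remark}

The proof starts from the theorem of Br\"and\'en and Huh~\cite{bh} that polymatroid regions generate Lorentzian polynomials. Parts (b) and (c) then follow quickly from Gurvits's capacity inequality~\cite{gu}. Part (a) needs more. We remove sources one at a time for as long as this does not hurt, and show that when no source can be removed, the failure probability is almost affine in the source proportions. Its nonnegativity then bounds its slope, and this bound identifies the extremal case.

\subsubsection{Converse: Why Polymatroids}

Let $\mathcal I\subset\mathbb N^m$ be finite, nonempty and downward closed. It is a \emph{polymatroid} if, for all $k,l\in\mathcal I$ with $\sum k_i<\sum l_i$, some $i$ has $k_i<l_i$ and $k+e_i\in\mathcal I$. In the next statement a draw may also be \emph{blank}, in which case it is not counted. For a batch $z\in\mathcal I$ that has already been observed, put $\alpha=\Pr[z+N'\notin\mathcal I]$ and $\delta=\Pr[z+N\notin\mathcal I]$.

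\begin{theorem}[Dichotomy]\label{thm:conv}
If $\mathcal I$ is a polymatroid, then parts (a) and (b) of Theorem~\ref{thm:main} hold for all $z\in\mathcal I$, all $n$ and all laws. Otherwise there is $z\in\mathcal I$ such that, already for $n=2$, there are laws with arbitrarily small $\alpha>0$ and $\delta\ge\frac87\alpha$.
\end{theorem}

\subsubsection{Application: Confidence Bounds for Missing Mass}

Let $U(s)$ be the number of unseen symbols with $p_i>s$, so that $M=\int_0^1U(s)\,ds$. Define $U'$ in the same way for the IID sample. Although the tails of $M'$ do not transfer, upper envelopes for this profile do.

\begin{corollary}[Arbitrary average law]\label{cor:profile}
Let $b:[0,1]\to\mathbb N$ be nonincreasing, and let $\alpha=\Pr[U'(s)>b(s)\text{ for some }s]$. If $\alpha\le\alpha_0$, then
\[
\Pr\Bigl[M>\int_0^1 b(s)\,ds\Bigr]\le\Pr[U(s)>b(s)\text{ for some }s]\le n\bigl(1-(1-\alpha)^{1/n}\bigr).
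\]
If $\alpha\le 1/20$, the same holds with $\alpha+4\alpha^{3/2}$ on the right.
\end{corollary}

Special cases are the upper tails of the number of unseen symbols and of the largest unseen probability.

\subsubsection{Application: Birthday Paradox and Coupon Collecting}

\begin{corollary}[Uniform average law]\label{cor:unif}
If $p$ is uniform, then for all $n$, $m$ and $x$,
\[
\Pr[M>x]\le\Pr[M'>x],\qquad \Pr[\max_iN_i>x]\le\Pr[\max_iN_i'>x].
\]
\end{corollary}

\begin{remark}[Relation to permanents]
For $n=m$, the matrix with rows $P_j$ is doubly stochastic and its permanent is $\Pr[M=0]$. The case $x=0$ is thus the bound $n!/n^n$ of Egorychev and Falikman~\cite{eg,fa}. Corollary~\ref{cor:unif} extends it to every quantile and every sample size. In particular, IID sampling stochastically maximizes the number of repeated birthdays, and it minimizes the chance of completing a coupon collection.
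\end{remark}

\subsubsection{Application: Hierarchies, Ranks and Matchings}

\begin{corollary}\label{cor:other}
Theorem~\ref{thm:main} applies to each of the following events.
\begin{enumerate}
\item[(i)] The counts $\sum_{i\in A}N_i$ lie in prescribed intervals for all $A$ in a family whose members are pairwise nested or disjoint.
\item[(ii)] The set of observed symbols has rank at least $k$ in a given matroid.
\item[(iii)] At least $k$ draws can be matched to distinct compatible targets, for a given finite set of targets and a given compatibility relation.
\end{enumerate}
\end{corollary}

Case (i) includes multiscale histograms on dyadic cubes in any dimension. It also includes the Simes test, where it improves the bound of~\cite{bs} for small $\alpha$. Case (ii) includes the event that random edges connect a graph. Case (iii) includes bottleneck matching to a fixed point set in any metric space.

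\section{Preliminaries}

The notation $X\lesssim Y$ means $X\le CY$ with an absolute constant $C$. Terms $o(1)$ tend to zero with $\alpha$, uniformly in all other parameters, \emph{including $n$}. Throughout, $\kappa=9/10$. A \emph{direction} is a Euclidean unit vector whose coordinates sum to zero. Inside a multilinear form, $x^i$ stands for $i$ copies of $x$.

We use the following results.

\begin{proposition}[{\cite[Theorem 3.10 and Corollary 2.11]{bh}}]\label{prop:bh}
Let $B$ be a polymatroid region with total $n\ge2$. Differentiating $\sum_{k\in B}\prod_ix_i^{k_i}/k_i!$ along any $n-2$ nonnegative vectors gives a quadratic form with at most one positive eigenvalue.
\end{proposition}

The following are polymatroid regions \cite[Chapters 4 and 6]{mu}: the bases of a matroid; the vectors of a given total in a polymatroid; the sets in Corollary~\ref{cor:other}(i); and Minkowski sums of polymatroid regions. So is the set of vectors of total at most $n$ in a polymatroid, once a slack coordinate is added to make the total $n$.

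Call a symmetric $n$-linear form $V$ on $\mathbb R^n$ \emph{admissible} if
\begin{itemize}
\item all its entries $V(e_{i_1},\ldots,e_{i_n})$ lie in $(0,1]$, and
\item for all nonnegative $z_3,\ldots,z_n$, the form $Q=V(\cdot,\cdot,z_3,\ldots,z_n)$ has at most one positive eigenvalue.
\end{itemize}
For such $Q$ and any $r$ with $Q(r,r)>0$, define the \emph{deficit of $Q$ at $r$} by
\[
D(x,y)=\frac{Q(x,r)Q(y,r)}{Q(r,r)}-Q(x,y).
\]
It satisfies $D(\cdot,r)=0$. It is positive semidefinite, because $Q\le0$ on the $Q$-orthogonal complement of $r$. In particular, $i\mapsto V(x^i,y^{n-i})$ is positive and log-concave for nonzero $x,y\ge0$.

With $\bar e=\frac1n\sum_je_j$, put
\[
h=V(\bar e^{\,n})=1-\alpha,\quad \delta=1-V(e_1,\ldots,e_n),\quad g_j=V(e_j,\bar e^{\,n-1})-h,\quad G=\|g\|_2 .
\]
Since $\sum_j g_j=0$, for $n\ge2$ the number $G$ is the maximum of $V(u,\bar e^{\,n-1})$ over directions $u$. Finally, let $V^{(j)}$ be the form $V(e_j,\cdot,\ldots,\cdot)$ restricted to the coordinates other than $j$. It is admissible and has the same $\delta$ as $V$.

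\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}(b) and (c)}\label{sec:red}

We may assume $\alpha<1$. Replacing each $P_j$ by $(1-\epsilon)P_j+\epsilon p$ leaves $p$ unchanged, and $\delta$ is continuous in $\epsilon$. So we may also assume $P_j\ge\epsilon p$ for some $\epsilon>0$.

Let $V(e_{j_1},\ldots,e_{j_n})$ be the probability that independent draws from $P_{j_1},\ldots,P_{j_n}$ have their histogram in $B$. These entries lie in $(0,1]$. The form $V$ is the polarization of $n!$ times the polynomial in Proposition~\ref{prop:bh}, composed with $y\mapsto\sum_jy_jP_j$. Hence $V$ is admissible, and its $\alpha$ and $\delta$ are those of the theorem.

Under the hypothesis of (c), exchangeability shows that conditioning on the value of one IID draw does not change $\Pr[N'\in B]$. Thus $G=0$. Both (b) and (c) now follow from the next lemma.

\begin{lemma}\label{lem:cap}
Let $V$ be admissible. If $G=0$, then $\delta\le\alpha$. If $\alpha\le1/20$, then
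\[
\delta\le\alpha+2G^2\le\alpha+4\alpha^{3/2}\qquad\text{and}\qquad\delta\le\alpha+(\tfrac12+o(1))G^2 .
\]
\end{lemma}

\begin{proof}
We first recall Gurvits's inequality \cite[Theorem 3.5]{gu} and its proof:
\begin{equation}\label{eq:cap}
1-\delta\ge\operatorname{cap}(V):=\inf_{t\in\mathbb R^n_{>0}}\frac{V((t/n)^n)}{t_1\cdots t_n}.
\end{equation}
This is an equality for $n=1$. For $n\ge2$, fix $t_1,\ldots,t_{n-1}>0$. Put $y=(t_1,\ldots,t_{n-1},0)/(n-1)$, $a_i=V(e_n^i,y^{n-i})$ and $t_n=a_0/a_1$. Log-concavity gives $t_n^ia_i\le a_0$, so the binomial expansion gives $V((t/n)^n)\le a_0$. Hence $\operatorname{cap}(V)\le a_1/(t_1\cdots t_{n-1})$. Therefore $\operatorname{cap}(V)\le\operatorname{cap}(V^{(n)})$, and \eqref{eq:cap} follows by induction.

Assume $n\ge2$. Let $I_1,\ldots,I_n$ be independent uniform indices and let $v=V(e_{I_1},\ldots,e_{I_n})$. For a direction $u$ put $\zeta=\sum_\ell u_{I_\ell}$. Then $\E v=h$ and $\E v\zeta=\langle u,g\rangle$. Normalizing $\prod t_j=1$ in \eqref{eq:cap} gives
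\[
1-\delta\ge\inf_{u,\ \sigma\ge0}\E v\ee^{\sigma\zeta}.
\]
If $G=0$, the right side is at least $h$, because $\ee^x\ge1+x$.

In general $\E\zeta=0$, $\E\zeta^2=1$, $|\E\zeta^3|\le1$ and $\E\zeta^4\le4$. So the negative part satisfies $\E\zeta_-^3=\frac12(\E|\zeta|^3-\E\zeta^3)\le\frac32$. H\"older's inequality applied to $1-v$ gives
\[
G\le\sqrt2\,\alpha^{3/4},\qquad \E v\zeta^2\ge\mu:=1-2\sqrt\alpha .
\]
If $\alpha\le1/20$, then $\mu\ge0.55$, $G\le0.15$ and $3G/(2\mu^2)\le3/4$. Using $\ee^x\ge1+x+x^2/(2+x_-)$ and Cauchy--Schwarz, and then minimizing over $\sigma$, we obtain
\[
\E v\ee^{\sigma\zeta}\ge h-\sigma G+\frac{\sigma^2\mu^2}{2\mu+3\sigma/2}
\ge h-\frac{2G^2}{\mu\bigl(1+\sqrt{1-3G/(2\mu^2)}\bigr)^2}.
\]
The coefficient of $G^2$ is at most $2$, and it equals $\frac12+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

By the reduction in Section~\ref{sec:red}, it suffices to show that every admissible form with $\alpha\le\alpha_0$ satisfies
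\begin{equation}\label{eq:goal}
\delta\le\Lambda:=n(1-h^{1/n}).
\end{equation}
In the next two lemmas $V$ is admissible, $n\ge2$, and $r$ is the uniform probability vector on a set of $d\in\{n-1,n\}$ coordinates. The vector $w$ is supported on that set, has zero sum, and satisfies $\|w\|_2\le1$.

\begin{lemma}[Rare failures have small derivatives]\label{lem:mom}
Let $z_1,\ldots,z_i$ be probability vectors, where $0\le i\le n-2$. Put $Q=V(\cdot,\cdot,z_1,\ldots,z_i,r^{n-2-i})$ and $\epsilon=1-Q(r,r)$. Then
\[
\frac{Q(w,r)^2}{Q(r,r)}\lesssim(i+1)^2\epsilon^{2\kappa},\qquad |Q(w,w)|\lesssim(i+1)^2\epsilon^{\kappa}.
\]
\end{lemma}

\begin{proof}
Let $k=n-i$, so that $k/d\le2$ and $d/k\le i+1$. Draw $I_1,\ldots,I_k$ independently from $r$, and put
\[
v=V(z_1,\ldots,z_i,e_{I_1},\ldots,e_{I_k}),\qquad S_1=\sum_\ell w_{I_\ell},\qquad S_2=S_1^2-\sum_\ell w_{I_\ell}^2 .
\]
Both $S_1$ and $S_2$ are centered, and
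\[
\E vS_1=\frac kd\,Q(w,r),\qquad \E vS_2=\frac{k(k-1)}{d^2}\,Q(w,w).
\]
By independence,
\begin{equation}\label{eq:exp}
\E\ee^{tS_1}\le\exp\bigl(2(\ee^{|t|}-1-|t|)\bigr),\qquad \E\exp\Bigl(\sum_\ell w_{I_\ell}^2\Bigr)\le\ee^{2(\ee-1)} .
\end{equation}
So $S_1$ and $S_2$ have bounded tenth moments, and H\"older's inequality gives $|\E vS_a|=|\E(1-v)S_a|\lesssim\epsilon^\kappa$ for $a=1,2$. This proves the second bound, and also the first when $\epsilon\le\frac12$. For $\epsilon>\frac12$, use $(\E vS_1)^2\le\E v\cdot\E S_1^2\le2Q(r,r)$.
\end{proof}

The next lemma says that a small deficit at one point forces nearly linear growth along a whole segment. Since $V\le1$ on probability vectors, this bounds the slope. The one-step computation in its proof is of the kind used in trickle-down theorems~\cite{op}.

\begin{lemma}[Small deficit bounds the slope]\label{lem:slope}
Let $Q=V(\cdot,\cdot,r^{n-2})$, with deficit $D$ at $r$. If $0\le s\le2$ and $1+sw_i\ge0$ for all $i$, then
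\[
s\,Q(w,r)\le1-Q(r,r)+Cs^2D(w,w)^\kappa .
\]
\end{lemma}

\begin{proof}
Draw $I_1,\ldots,I_n$ independently from $r$, and let $v=V(e_{I_1},\ldots,e_{I_n})$. For $0\le k\le n-2$ let $Q_k=V(\cdot,\cdot,e_{I_1},\ldots,e_{I_k},r^{n-2-k})$, with deficit $D_k$ at $r$. We claim that $Z_k=\frac{n-1-k}{n}D_k(w,w)$ satisfies
\begin{equation}\label{eq:Z}
0\le Z_k\le1,\qquad \E Z_k\le D(w,w).
\end{equation}

Condition on $I_1,\ldots,I_k$, and write $\ell=n-k$ and $q_i=Q_k(e_i,r)\in(0,1]$. For any vector $f$, with $y_i=r_if_i$, we have
\[
0\le\E\Bigl[v\Bigl(\sum_{a>k}f_{I_a}\Bigr)^2\Bigm|I_1,\ldots,I_k\Bigr]=\ell\sum_ir_iq_if_i^2+\ell(\ell-1)Q_k(y,y).
\]
Apply this to $f-\lambda$, where $\lambda=Q_k(y,r)/Q_k(r,r)$ is the mean of $f$ under the weights $r_iq_i$. Since $Q_k(y-\lambda r,y-\lambda r)=-D_k(y,y)$, we get
\begin{equation}\label{eq:var}
(\ell-1)D_k(y,y)\le\sum_ir_iq_i(f_i-\lambda)^2\le\sum_ir_iq_if_i^2 .
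\end{equation}
The choice $f=dw$ gives $Z_k\le d/n\le1$.

Now let $\ell\ge3$. On the event $I_{k+1}=i$ we have $Q_{k+1}(\cdot,r)=Q_k(\cdot,e_i)$. Hence
\[
\E[D_{k+1}(w,w)\mid I_1,\ldots,I_k]=\sum_ir_i\frac{Q_k(w,e_i)^2}{q_i}-Q_k(w,w)=D_k(w,w)+T,
\]
where $T=\sum_ir_iD_k(w,e_i)^2/q_i$. The last equality follows by substituting
\[
Q_k(w,e_i)=q_i\frac{Q_k(w,r)}{Q_k(r,r)}-D_k(w,e_i)
\]
and using $D_k(w,r)=0$. Take $f_i=D_k(w,e_i)/q_i$. Then $T=D_k(w,y)$, so Cauchy--Schwarz and \eqref{eq:var} give $T^2\le D_k(w,w)\,T/(\ell-1)$. Thus $T\le D_k(w,w)/(\ell-1)$. It follows that $(n-k)\E D_k(w,w)$ is nonincreasing in $k$, which proves \eqref{eq:Z}.

Put $r_s=r+sw/d$, which is a probability vector, and $A_k=V(r_s^k,r^{n-k})$. The likelihood ratio $L_k=\prod_{a\le k}(1+sw_{I_a})$ is at most $\exp(s\sum_{a\le k}w_{I_a})$. As in \eqref{eq:exp}, it has a bounded tenth moment. By \eqref{eq:Z} and H\"older's inequality, $\E L_kZ_k\lesssim D(w,w)^\kappa$. Moreover,
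\[
A_{k+2}-2A_{k+1}+A_k=\frac{s^2}{d^2}\E L_kQ_k(w,w)\ge-\frac{s^2}{d^2}\E L_kD_k(w,w).
\]
Summing second differences, we conclude that
\begin{align*}
1\ge A_n&=A_0+n(A_1-A_0)+\sum_{k=0}^{n-2}(n-1-k)(A_{k+2}-2A_{k+1}+A_k)\\
&\ge Q(r,r)+\frac nd\,s\,Q(w,r)-Cs^2D(w,w)^\kappa .
\end{align*}
Since $n/d\ge1$, this gives the lemma when $Q(w,r)\ge0$. The other case is trivial.
\end{proof}

We next examine a single source. For $n\ge2$ and a fixed index $j$, put
\[
R=\frac1{n-1}\sum_{k\ne j}e_k,\qquad a_i=V(e_j^i,R^{n-i}),\qquad \pi_i=\Pr[\mathrm{Bin}(n,1/n)=i].
\]
Then $h=\sum_i\pi_ia_i$, and $a_1$ is the value of $h$ for $V^{(j)}$. Write $\rho=1+\tau=a_1/a_0$. By log-concavity the gaps $c_i=a_0\rho^i-a_i$ are nonnegative. Their mean is
\begin{equation}\label{eq:gamma}
\gamma=\sum_i\pi_ic_i=a_0(1+\tau/n)^n-h .
\end{equation}
For $0\le i\le n-2$, now let $Q_i=V(\cdot,\cdot,e_j^i,R^{n-2-i})$, with deficit $D_i$ at $R$. Finally, let $K=V(\cdot,\cdot,\bar e^{\,n-2})$.

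\begin{lemma}[No removable source implies flatness]\label{lem:flat}
Suppose that $\alpha$ is sufficiently small and that $a_1<h$ for every choice of $j$. Then, for every $j$:
\begin{enumerate}
\item[(i)] $|\tau|\lesssim\alpha$, $\gamma\le\tau^2$ and $g_j=(1-\frac1n)(1+o(1))\tau$;
\item[(ii)] $|K(u,u)|\lesssim\alpha^{3\kappa/2}$ for every direction $u$;
\item[(iii)] $D_0(w,w)\lesssim\alpha^{3\kappa/2}$ for every direction $w$ with $w_j=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\pi_0,\pi_1\ge\frac14$, $\pi_2\ge\frac16$ and $\pi_i\le1/i!$. Hence $1-a_0\le4\alpha$ and $1-a_1\le4\alpha$, so $|\tau|\lesssim\alpha$ and $\rho\le2$. Since $h>a_0(1+\tau)$, equation \eqref{eq:gamma} gives $\gamma\le\ee^\tau-1-\tau\le\tau^2$. As $c_i\le2^i$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_i\pi_i(i+1)^6c_i\lesssim\gamma^\kappa\le|\tau|^{2\kappa},\qquad \sum_i\pi_i(i+1)^6(1-a_i)^\kappa\lesssim\alpha^\kappa .
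\end{equation}
The last assertion of (i) follows, because $2\kappa>1$ and
\[
g_j=\sum_i\pi_i(i-1)a_i=a_0\Bigl(1+\frac\tau n\Bigr)^{n-1}\Bigl(1-\frac1n\Bigr)\tau-\sum_i\pi_i(i-1)c_i .
\]

(ii) We have $K=\sum_i\pi_i'Q_i$, where $\pi'$ is the law $\mathrm{Bin}(n-2,1/n)$. Comparing binomial coefficients shows that
\begin{equation}\label{eq:shift}
\pi_i'\le4(i+1)^2\min(\pi_i,\pi_{i+1},\pi_{i+2}).
\end{equation}
Define seminorms by $[y]_i^2=Q_i(y,R)^2/a_i+D_i(y,y)$. They satisfy $|Q_i(y,y')|\le[y]_i[y']_i$.

Let $x_j=e_j-R$. Log-concavity gives $0\le\rho a_i-a_{i+1}\le\min(2a_i,c_{i+1})$. Therefore
\[
\frac{Q_i(x_j,R)^2}{a_i}=\frac{(\tau a_i-(\rho a_i-a_{i+1}))^2}{a_i}\le2\tau^2+4c_{i+1},
\qquad
D_i(x_j,x_j)=\frac{a_{i+1}^2}{a_i}-a_{i+2}\le c_{i+2}.
\]
Together with (i), \eqref{eq:holder} and \eqref{eq:shift}, this yields
\begin{equation}\label{eq:x}
\sum_i\frac{\pi_i'}{(i+1)^2}[x_j]_i^2\lesssim\tau^2+\gamma\lesssim g_j^2,\qquad \sum_i\pi_i'(i+1)^2[x_j]_i^2\lesssim\alpha^{\kappa}.
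\end{equation}
A direction $u$ decomposes orthogonally as $u=u_jx_j+w$, where $w_j=0$, $w$ has zero sum and $\|w\|_2\le1$. Lemma~\ref{lem:mom} gives $[w]_i^2\lesssim(i+1)^2(1-a_i)^\kappa$. By \eqref{eq:holder}--\eqref{eq:x} it follows that $\sum_i\pi_i'(i+1)^2[u]_i^2\lesssim\alpha^\kappa$. Cauchy--Schwarz and the first bound in \eqref{eq:x} now give
\[
|K(x_j,u)|\le\sum_i\pi_i'[x_j]_i[u]_i\lesssim|g_j|\,\alpha^{\kappa/2}.
\]
This holds for every $j$, and $u=(1-\frac1n)\sum_ju_jx_j$. Hence $|K(u,u)|\lesssim G\alpha^{\kappa/2}$. Finally, $G\lesssim\alpha^\kappa$ by Lemma~\ref{lem:mom}.

(iii) Since $1-a_i\le(1-a_0)+i|\tau|+c_i$ and $1-a_i\le1$, we have
\[
(1-a_i)^{2\kappa}\lesssim(i+1)^2\alpha^{2\kappa}+c_i .
\]
By Lemma~\ref{lem:mom}, \eqref{eq:holder}, \eqref{eq:shift} and (ii),
\[
\sum_i\pi_i'D_i(w,w)=\sum_i\pi_i'\frac{Q_i(w,R)^2}{a_i}-K(w,w)\lesssim\alpha^{2\kappa}+\alpha^{3\kappa/2}.
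\]
All terms on the left are nonnegative, and $\pi_0'\ge1/\ee$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:goal}]
We use induction on $n$. The case $n=1$ is an equality. Suppose that $a_1\ge h$ for some $j$. Then the induction hypothesis applies to $V^{(j)}$, and
\[
\delta\le(n-1)\bigl(1-a_1^{1/(n-1)}\bigr)\le(n-1)\bigl(1-h^{1/(n-1)}\bigr)\le\Lambda .
\]
So we may assume the hypothesis of Lemma~\ref{lem:flat}. The rest of the argument does not use induction and requires only that $\alpha$ be below an absolute constant. This constant defines $\alpha_0$.

Put $\eta=1/200$ and $\nu=1-1/n\ge\frac12$. Since $3\kappa^2/2>1$, a deficit of size $O(\alpha^{3\kappa/2})$ contributes an error $s^2\,o(\alpha)$ in Lemma~\ref{lem:slope}.

\medskip\noindent
\emph{Case 1: $g_j\ge-\nu\alpha/(1+\eta)^2$ for all $j$.}
Let $s=(1+\eta)/\sqrt\nu\le2$. We claim that $sG\le(1+o(1))\alpha$. This is clear if $sG\le\alpha$. Otherwise the direction $u=g/G$ satisfies
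\[
su_j\ge-\frac{\alpha}{sG}\ge-1\qquad\text{for all }j.
\]
The deficit of $K$ at $\bar e$, evaluated on $u$, is $G^2/h-K(u,u)\lesssim\alpha^{3\kappa/2}$. So Lemma~\ref{lem:slope} with $r=\bar e$ proves the claim. By Lemma~\ref{lem:cap},
\[
\delta\le\alpha+\frac{1+o(1)}{(1+\eta)^2}\cdot\frac{\nu\alpha^2}{2}\le\alpha+\frac{\nu\alpha^2}2\le\Lambda .
\]
The last step holds because the power series of $\Lambda$ in $\alpha$ begins with these two terms and has nonnegative coefficients.

\medskip\noindent
\emph{Case 2: $g_j<-\nu\alpha/(1+\eta)^2$ for some $j$.}
Fix this $j$ and put $\alpha'=1-a_0$. Lemma~\ref{lem:flat}(i) gives $\tau\le-(1-2\eta)\alpha$. By \eqref{eq:gamma}, $a_0\ge h\ee^{-\tau}\ge(1-\alpha)(1+|\tau|)$. Hence $\alpha'\le3\eta\alpha$.

We first bound $\Lambda$ from below. The function $x\mapsto nx^{1/n}$ has derivative at least $1$ on $(0,1]$. By \eqref{eq:gamma},
\[
(h+\gamma)^{1/n}\le(1-\alpha'/n)(1-|\tau|/n)\le1 .
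\]
Since $1-a_1=\alpha'+|\tau|-\alpha'|\tau|$, we obtain
\begin{equation}\label{eq:slack}
\Lambda\ge\gamma+\alpha'+|\tau|-\frac{\alpha'|\tau|}n=1-a_1+\gamma+\nu\alpha'|\tau|\ge1-a_1+\gamma+\frac{\alpha\alpha'}4 .
\end{equation}
If $n=2$, then $\delta=1-a_1$ and we are done.

For $n\ge3$, apply Lemma~\ref{lem:cap} to $V^{(j)}$, whose failure probability is $1-a_1\le4\alpha$. It gives $\delta\le1-a_1+2G'^2$, where, for some direction $w$ with $w_j=0$,
\[
G'=Q_0(e_j,w)=\rho\,Q_0(w,R)-D_0(e_j,w).
\]
We bound the two terms separately. First, $D_0(e_j,e_j)=c_2\le6\gamma$. So Cauchy--Schwarz and Lemma~\ref{lem:flat}(iii) give $D_0(e_j,w)^2\le\gamma/4$ for small $\alpha$.

Second, apply Lemma~\ref{lem:slope} with $r=R$ to $w$ and to $-w$. By Lemma~\ref{lem:flat}(iii), for small $\alpha$,
\[
s\,|Q_0(w,R)|\le\alpha'+3\eta\alpha s^2,\qquad0\le s\le1 .
\]
Take $s^2=\alpha'/(3\eta\alpha)$, or let $s\to0$ if $\alpha'=0$. This gives $Q_0(w,R)^2\le12\eta\alpha\alpha'$. Since $\rho\le1$,
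\[
2G'^2\le48\eta\alpha\alpha'+\gamma\le\frac{\alpha\alpha'}4+\gamma .
\]
By \eqref{eq:slack}, $\delta\le\Lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

If $\mathcal I$ is a polymatroid, then so is $\{k\in\mathbb N^m:z+k\in\mathcal I\}$. With the number of blanks as the slack coordinate it becomes a polymatroid region, and Theorem~\ref{thm:main} applies.

For the converse we use \cite[Theorem 39.1]{sc}: a nonempty downward closed family of subsets of a finite set is a matroid as soon as augmentation holds for pairs $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$. Apply this after replacing each symbol by sufficiently many copies. If $\mathcal I$ is not a polymatroid, we find $z$ and symbols $i,j,k$, possibly with $i=k$, such that
\[
z+e_j,\ z+e_i+e_k\in\mathcal I,\qquad z+e_i+e_j,\ z+e_j+e_k\notin\mathcal I .
\]
In particular $j\ne i,k$. Let $P_1=\epsilon e_j$ and $P_2=\epsilon(e_i+e_k)$, with the remaining mass on the blank. Then $\delta=2\epsilon^2$. The IID sample can fail only on the pairs $ij$, $jk$, $jj$ and, if $i\ne k$, on $ii$ and $kk$. Hence $\epsilon^2\le\alpha\le\frac74\epsilon^2$. \qed

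\subsection{Proof of Corollaries~\ref{cor:profile}, \ref{cor:unif} and~\ref{cor:other}}

Let $\Delta_k$ be the set of all histograms with total $k$. We may ignore empty events.

We begin with Corollary~\ref{cor:other}. Case (i) was recalled in the preliminaries. The region in (ii) is the Minkowski sum of $\Delta_{n-k}$ and the set of indicators of independent $k$-sets. The region in (iii) is the sum of $\Delta_{n-k}$ and the vectors of total $k$ in the transversal polymatroid of completely matchable histograms. Both are therefore polymatroid regions.

For Corollary~\ref{cor:profile}, note that the sets $A_s=\{i:p_i>s\}$ are nested. So the sets $T$ with $|T\cap A_s|\le b(s)$ for all $s$ are the independent sets of a matroid. The unseen set is independent in this matroid exactly when the observed set has full rank in the dual matroid. This is case (ii) above.

If $p$ is uniform, the event $M\le x$ is case (ii) for the free matroid, and the event $\max_iN_i\le x$ is case (i). Both regions are invariant under permutations of the symbols. Hence $\E[N'\mid N'\in B]=np$, and Theorem~\ref{thm:main}(c) gives Corollary~\ref{cor:unif}. \qed

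\subsection{Proof of Proposition~\ref{prop:fail}}

Put $w_j=(n+1)^j$ and $W=\sum_jw_j$. Fix a rational $\theta\in(0,1)$ and let $q_j=\theta^{w_n+1-w_j}$. Take a large $L$ such that all $m_j=Lq_j/(nw_j)$ are integers. With probability $1-q_j$, let $Y_j$ be a common symbol $*$. Otherwise let it be uniform on its own block of $m_j$ symbols.

Each symbol of block $j$ has average probability $w_j/L$, and $p_*\ge1-\theta>W/L$ for large $L$. Let $x=1-W/L$. Then $M\ge x$ exactly when no draw equals $*$, so $\Pr[M\ge x]=\prod_jq_j\le\theta$.

In the IID sample, let $\beta_j$ be the number of times source $j$ is picked. As $L\to\infty$, the probability of a repeated symbol other than $*$ tends to zero. Hence
\[
\frac{\Pr[M'\ge x]}{\Pr[M\ge x]}\longrightarrow\E\Bigl[\theta^{\,W-\sum_j\beta_jw_j}\,\mathbb I\Bigl(\sum_j\beta_jw_j\le W\Bigr)\Bigr].
\]
As $\theta\to0$, this tends to $\Pr[\sum_j\beta_jw_j=W]$. By uniqueness of expansions in base $n+1$, that event forces all $\beta_j=1$. Its probability is therefore $n!/n^n$. \qed

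\end{document}
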